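# Constant Settling Time by Continuous Static Feedback: Two Bits of the Initial State Are Necessary and Sufficient for Controllable Linear Systems of Order $n\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable linear plant of order $n$, Polyakov and Krstic obtained the same settling time $T$ for all non-zero initial states by a static feedback that stores one real number, the norm of the initial state. We determine how much has to be stored. If $n\ge2$, three continuous static feedbacks suffice (four if $n=3$): one of them, selected once from the initial state, brings the unperturbed plant to the origin exactly at time $T$ along a unique solution. Two locally bounded feedbacks never suffice, even if they are discontinuous and Filippov solutions are used. If nothing is stored, the least possible Hausdorff dimension of the set of initial states that miss the time $T$ is $\lceil n/2\rceil$. The constructed delay-free closed loops are input-to-state stable. The result is one of existence. The feedbacks are not locally Lipschitz away from the origin, and we show that countably many feedbacks with that regularity cannot suffice.

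## 1 Introduction

Steering a linear plant to a set-point in finite time by state feedback is a classical problem (see, e.g., [12], [3]). When the settling time is bounded uniformly in the initial state, the closed loop is called fixed-time stable [14]. A stronger requirement is that every non-zero initial state arrive at the origin exactly at a prescribed instant $T$, and not earlier.

The known solutions give the controller real-valued information in addition to the current state. Time-varying regulators [18], [20] read a clock. Periodic delayed feedback [6] uses a clock and past states. The recent design [5] uses auxiliary integrators started from zero. It yields the exact settling time for all non-zero states of a scalar plant and for almost all states of a second-order plant.

Polyakov and Krstic [15] treat every controllable plant by a static feedback whose gain depends on $\|x_0\|$. Their controller is thus a continuum of static feedbacks, one of which is picked at $t=0$. The gains in their estimate of input-to-state stability (ISS) type also depend on $x_0$. They introduce this dependence because the settling time of an autonomous system decreases along trajectories [3], so it cannot be constant.

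That obstacle says that a trajectory contains at most one state with the settling time $T$. It does not say how large the set of such states can be, or how many feedbacks are needed to serve all states. In this paper we prove the following for every controllable plant of order $n\ge2$ and every $T>0$.

- One continuous static feedback, which does not use $x_0$, gives the settling time $T$ outside a set of Hausdorff dimension $\lceil n/2\rceil$. In particular, it does so for almost every initial state. No locally bounded static feedback has an exceptional set of smaller dimension.
- Three such feedbacks (four if $n=3$) serve all non-zero initial states, and two locally bounded feedbacks never do. Hence exactly two bits of memory, written once at $t=0$, are needed.
- These closed loops are ISS with respect to measurement noise and additive perturbations, with gains independent of $x_0$.

Discontinuous feedbacks are understood in the sense of Filippov. We also prove that countably many feedbacks cannot suffice if $n=1$, or if they are locally Lipschitz away from the origin, as in [15]. We are not aware of an earlier static feedback whose settling time is constant on a set of positive measure.

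The exact time is claimed for the unperturbed plant only. The proof uses Baire's theorem and gives no closed formula for the feedbacks. Unlike in [15], exact rejection of matched perturbations is not claimed.

The design lets the plant carry the missing information. We start from a feedback that settles too early. A small non-Lipschitz correction squeezes the trajectories coming from far away into thin channels. A trajectory found outside these channels has started recently, unless it started in a fixed thin set. The feedback recognizes such a trajectory near the origin and holds it there for the missing time.

Several ideas come from earlier work. Families of curves whose end points form a much larger set than the rest of the curves are known in geometry [13] and complex dynamics [11], [17]. We use pairs of dual skeleta of a grid, a classical tool of dimension theory [7]. Lemma 4 extends the realization of monotone maps by feedback [4], [16] to degenerate maps and a nonlinear quotient of the plant. The first step of Lemma 3 is an elementary approximate form of controllability on diffeomorphisms [1].

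Sections 2 and 3 state the problem and collect preliminaries. Section 4 contains the lower bounds. Section 5 contains the construction and its extension to input delay. An example and conclusions close the paper.

*Notation.* $\mathbb R^n_{\mathbf 0}=\mathbb R^n\setminus\{\mathbf 0\}$; $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms; gradients are rows; "smooth" means $C^\infty$; $\mathcal H^\alpha$ and $\dim_H$ are Hausdorff measure and dimension. A set has *codimension at least $e$* if it is contained in a countable union of smooth submanifolds of $\mathbb R^n$ of codimension at least $e$. Such a set is empty if $e>n$, and has $\dim_H\le n-e$ otherwise. Throughout, $c=\lfloor n/2\rfloor$.

## 2 Problem statement

Consider the plant

$$\dot x(t)=Ax(t)+Bu(t-\tau),\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathbb R^m,\tag{1}$$

where $\{A,B\}$ is controllable, and fix $T>0$. We take $\tau=0$ until Section 5.5. A *static feedback* is a locally bounded Borel map $k:\mathbb R^n\to\mathbb R^m$. Solutions of

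$$\dot x=f_k(x):=Ax+Bk(x)$$

are Filippov solutions [8]. They are classical solutions if $k$ is continuous.

**Definition 1.** Let $E(k)$ be the set of $x_0\ne\mathbf 0$ such that every maximal solution with $x(0)=x_0$ is defined for all $t\ge0$ and satisfies

$$x(t)\neq\mathbf 0\ \text{ for } 0\le t<T,\qquad x(t)=\mathbf 0\ \text{ for } t\ge T.$$

The *exceptional set* is $N(k)=\mathbb R^n_{\mathbf 0}\setminus E(k)$. A family $\{k_i\}$ is *complete* if $\bigcup_iE(k_i)=\mathbb R^n_{\mathbf 0}$.

A complete family gives the constant settling time $T$ through the control

$$u(t)=k_{\iota(x_0)}(x(t)),\qquad\text{where } x_0\in E(k_{\iota(x_0)})\text{ for }x_0\ne\mathbf 0.\tag{2}$$

In [15] the index is $\iota(x_0)=\|x_0\|$. Our goals are to find the least dimension of $N(k)$, to find the least number of bits needed to store $\iota(x_0)$, and to attain both with ISS closed loops.

## 3 Preliminaries

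### 3.1 Solutions and stability notions

We use two facts about solutions.

**(S1)** If a solution starts in $E(k)$ and $0<t<T$, then every solution starting from $x(t)$ first reaches the origin at time $T-t$. In particular, $x(t)\in N(k)$.

This follows by concatenating solutions.

**(S2)** A uniformly bounded sequence of solutions on a compact time interval has a subsequence converging uniformly to a solution. The same holds if the $j$-th curve solves the equation with $f_k$ replaced by its mollification at scale $1/j$ (see [8, §§7–8]).

The system

$$\dot x=Ax+Bk(x+q_1)+q_2,\qquad q=(q_1,q_2)\in L^\infty,\tag{3}$$

is ISS if all its solutions satisfy $|x(t)|\le\beta_0(|x_0|,t)+\gamma_0(\|q\|_{L^\infty(0,t)})$ for some $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K$ independent of $x_0$ and $q$ [19].

### 3.2 A nominal fixed-time stabilizer

Let $n\geq2$. By Heymann's lemma [9] and the controller canonical form, a substitution $u=K_0x+b_0\tilde u$ and a linear change of coordinates turn the plant into an integrator chain with the scalar input $\tilde u$. In (3), the extra term $BK_0q_1$ can be absorbed in $q_2$. So, in this subsection and in Sections 5.1–5.4, we assume that

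$$A\text{ is the upper shift matrix},\qquad B=b=(0,\dots,0,1)^\top .$$

The following design is of the implicit Lyapunov type [12], [15]. Put $H=\mathrm{diag}(n-1,\dots,1,0)$ and $G=I+\eta H$ with $\eta\ge0$. Since $A+G$ is anti-Hurwitz and $\{A+G,b\}$ is controllable, the equation

$$(A+G)X+X(A+G)^\top=2bb^\top$$

has a solution $X\succ0$, which is continuous in $\eta$. Let $\langle x,z\rangle=x^\top X^{-1}z$, with the norm $\|\cdot\|$ and the unit sphere $S$. Put $K=-b^\top X^{-1}$. Then

$$\langle (A+G)x,z\rangle+\langle x,(A+G)z\rangle=2\langle b,x\rangle\langle b,z\rangle ,\tag{4}$$

so $J=A+bK+G$ is skew-adjoint. For small $\eta$ and $\xi\in S$ define

$$\gamma(\xi)=\frac{\langle b,\xi\rangle}{\langle G\xi,\xi\rangle},\qquad \ell(\xi)=b+\gamma(\xi)(A+bK)\xi,\qquad\psi(\xi)=\langle\xi_*,\xi\rangle,$$

where $\xi_*\in S$ is the positive multiple of $(1,0,\dots,0)^\top$. Notice that $A\xi_*=\mathbf 0$.

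Let $\eta=0$ and $\gamma_*=\gamma(\xi_*)$. Identity (4) gives $\gamma_*^2=1$ and $\langle\xi_*,A\xi\rangle=2\gamma_*\gamma-2\psi$. Hence, wherever $\gamma_*\gamma>0$,

$$\frac{\langle\xi_*,\ell\rangle}{\gamma}=\frac1{\gamma_*\gamma}+\gamma_*\gamma-2\psi\ge2(1-\psi).$$

By continuity we can fix $r\in(0,1/4)$, and then $\eta>0$, such that $\eta\|H\|\le1/2$ and

$$\gamma\ne0\ \text{ on }\{\psi\ge1-4r\},\qquad \langle\xi_*,\ell\rangle/\gamma>0\ \text{ on }\{1-3r\le\psi\le1-r\}.\tag{5}$$

Take a smooth $\varphi\ge0$ with $|\varphi'|\le1$ and $\varphi(s)=|s|$ for $|s|\ge1$. Put

$$\omega(s)=\omega_0e^{\eta\varphi(s)},\qquad\Lambda(s)=e^{-s}\omega(s)^{-H},\qquad G_s=I+\eta\varphi'(s)H,$$

where $\omega_0\ge1$ is so large that $3\int_{\mathbb R}ds/\omega<T$. For $x\ne\mathbf 0$ we have

$$\tfrac12\le\tfrac{d}{ds}\ln\|\Lambda(s)^{-1}x\|\le\tfrac32.\tag{6}$$

So $x=\Lambda(s)\xi$ defines smooth coordinates $(s,\xi)\in\mathbb R\times S$ on $\mathbb R^n_{\mathbf 0}$. We call $s$ the *depth* of $x$. It tends to $+\infty$ at the origin and to $-\infty$ at infinity.

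Write the control as $u=e^{-s}\omega(s)(K\xi+w)$. Since $\Lambda^{-1}A\Lambda=\omega A$ and $\Lambda^{-1}b=e^sb$, we obtain

$$\dot\xi-\dot sG_s\xi=\omega\big((A+bK)\xi+bw\big),\qquad\dot s=\omega\,\frac{\langle G\xi,\xi\rangle-\langle b,\xi\rangle w}{\langle G_s\xi,\xi\rangle}.\tag{7}$$

The *nominal feedback* $k_0$ is given by $w=0$ and $k_0(\mathbf 0)=0$. It is continuous, and it is smooth on $\mathbb R^n_{\mathbf 0}$. It yields $\dot s\ge\omega/3$, so the supremum of its settling time is less than $T$.

For $s\ge1$, the substitution $w=v/(1+\gamma v)$ with $1+\gamma v>0$ turns (7) into

$$\frac{d\xi}{ds}=J\xi+v\,\ell(\xi),\qquad\frac{dt}{ds}=\frac{1+\gamma v}{\omega(s)}.\tag{8}$$

In this region the *label* $p=e^{-sJ}\xi\in S$ is constant along nominal trajectories.

**Lemma 1.** *Let $k$ be smooth near an arc of a trajectory, and let $\Phi$ be a smooth first integral of $f_k$ near this arc. If $\nabla\Phi\,b=0$ along the arc, then $\nabla\Phi=\mathbf 0$ along it.*

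**Proof.** Differentiating $\nabla\Phi\,f_k=0$ shows that $\frac d{dt}\nabla\Phi=-\nabla\Phi(A+b\nabla k)=-\nabla\Phi\,A$ along the arc. Hence $\nabla\Phi\,A^jb=0$ for all $j$, and controllability gives the claim. ∎

**Lemma 2.** *Let $k$ be continuous, $k(\mathbf 0)=0$, $\sup|k-k_0|<\infty$, and $\nabla s\,f_k>0$ on $\mathbb R^n_{\mathbf 0}$. Then (3) is ISS.*

**Proof.** On a compact subset of $\mathbb R^n_{\mathbf 0}$ we have $\dot s>0$ for small $q$, by continuity.

Now let $q$ be bounded and $s\to-\infty$. By (6), $\Lambda(s)^{-1}q_i=o(1)$, and the coordinates $(s,\xi)$ of $x+q_1$ differ from those of $x$ by $o(1)$. Thus $k(x+q_1)=e^{-s}\omega(s)(K\xi+o(1))$ and $\dot s\ge\omega(1/3-o(1))>0$, uniformly in $\xi$.

Consequently, there is $\alpha\in\mathcal K_\infty$ such that $\dot s>0$ whenever $x\ne\mathbf 0$ and $|q|\le\alpha(|x|)$. So $e^{-s}$, extended by zero at the origin, is an ISS Lyapunov function. The standard comparison argument [19], which applies to each solution separately, gives ISS. ∎

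## 4 Limits of Static Feedback

**Theorem 1 (Lower bounds).** *Let $n\ge1$, $\tau=0$ and $d=\lceil n/2\rceil$.*

1. *Every static feedback satisfies $\mathcal H^d(N(k))>0$.*
2. *No family of two static feedbacks is complete.*
3. *No countable family is complete if $n=1$, or if each of its closed loops has forward unique solutions in $\mathbb R^n_{\mathbf 0}$. The latter holds for feedbacks that are locally Lipschitz on $\mathbb R^n_{\mathbf 0}$.*

**Proof.** 1) Suppose that $\mathcal H^d(N(k))=0$, and take $x_*\in E(k)$. The Filippov set of $f_k$ at $x_*$ is compact and convex. It does not contain $\mathbf 0$, since $x(t)\equiv x_*$ is not a solution. By separation and upper semicontinuity, there are affine coordinates

$$(x',x'',h)\in\mathbb R^{d-1}\times\mathbb R^{n-d}\times\mathbb R$$

centered at $x_*$ such that, near $x_*$, velocities are bounded and $\dot h\ge1$. The same holds for fine mollifications of $f_k$.

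Since $n-d+1\ge d$, the projections of $N(k)$ to the $(x',h)$-space and to the $(x'',h)$-space have Lebesgue measure zero. So there are planes

$$\Pi_1=\{x''=x_1'',\ h=h_1\},\qquad\Pi_2=\{x'=x_2',\ h=h_2\},\qquad h_1<h_2,$$

that miss $N(k)$, with $x_1'',x_2',h_1,h_2$ arbitrarily small.

Fix a small $\varrho>0$. For a mollified field and $|x'|\le\varrho$, let $\Psi(x')$ be the first block of coordinates at which the solution from $(x',x_1'',h_1)$ reaches $h=h_2$. If the parameters of the planes are small enough, then $x'\mapsto x_2'+x'-\Psi(x')$ maps the ball $|x'|\le\varrho$ into itself. By Brouwer's theorem, some solution goes from $\Pi_1$ to $\Pi_2$. For $d=1$ this is immediate. By (S2), a Filippov solution does the same, near $x_*$ and in a time belonging to $(0,T)$. Both of its ends lie in $E(k)$, which contradicts (S1).

2) Suppose that $\{k_1,k_2\}$ is complete, and put $k_{l+2}=k_l$. After renumbering, there is $x_*\in E(k_1)$. For $t\in(0,T)^l$, let $\Psi_l(t)$ be the set of points reached from $x_*$ by using $k_1$ for the time $t_1$, then $k_2$ for the time $t_2$, and so on. By induction and (S1),

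$$\Psi_l(t)\subset N(k_l)\subset E(k_{l+1}),$$

and every point of $\Psi_l(t)$ has the settling time $T-t_l$ under $k_l$.

Choose small $\delta_1,\dots,\delta_{n+1}>0$ successively, so that $\Psi_l$ sends opposite faces of $\prod_{j\le l}[\delta_j,2\delta_j]$ to disjoint compact sets. Compactness follows from (S2). For the last pair of faces, disjointness holds because the settling times differ. For the other pairs, it is inherited from $\Psi_{l-1}$ when $\delta_l$ is small.

For mollified fields, $\Psi_{n+1}$ is a continuous map from an $(n+1)$-dimensional box to $\mathbb R^n$. By the Borsuk–Ulam theorem it identifies two antipodal boundary points, and these lie on opposite faces. Passing to the limit by (S2) contradicts disjointness.

3) If $n=1$, then (S1) shows that $E(k)$ has at most one point of each sign.

Now assume forward uniqueness, and let $x_1\in E(k)$. A short backward solution from $x_1$ gives a point $x_2$, arbitrarily close to $x_1$, whose solution does not vanish on $[0,T]$. By uniqueness and (S2), the same is true for all points near $x_2$. Hence $E(k)$ is nowhere dense, and Baire's theorem finishes the proof. ∎

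## 5 Prescribed-time Stabilization by Finitely Many Static Feedbacks

Fix a smooth function $\beta$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere.

### 5.1 Assignment of a waiting time near the origin

**Lemma 3.** *Let $\theta:S\to[0,\infty)$ be continuous and $\kappa>0$. For every sufficiently large $s_0$ there is a feedback $k$, smooth on $\mathbb R^n_{\mathbf 0}$, such that*

- *$k=k_0$ outside a compact subset of $\{s\ge s_0\}$, $\sup|k-k_0|\le\kappa$, and $\nabla s\,f_k>0$;*
- *the settling time of the point with depth $s_0$ and label $p$ differs from $\theta(p)$ by at most $\kappa$, for all $p\in S$.*

**Proof.** We define $v$ in (8) on consecutive intervals of depth.

*Step 1: rearranging the labels.* We claim that, starting at any depth $\sigma\ge1$, one can approximate uniformly any diffeomorphism of labels that is smoothly isotopic to the identity, with $|v|$ arbitrarily small.

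By (8), $dp/ds=L(s,p)v$, where $L(s,p)=e^{-sJ}\ell(e^{sJ}p)$ is a positive multiple of $\frac{\partial p}{\partial x}b$. Consider the operator

$$W_\sigma(p)=\int\beta(s-\sigma)L(s,p)\langle L(s,p),\cdot\rangle\,ds$$

on the tangent space of $S$ at $p$. It is positive definite by Lemma 1, applied to the first integrals $\langle z,p\rangle$. The operators $W_\sigma$ are conjugate to one another by isometries of the form $e^{sJ}$. Hence $L$, $W_\sigma^{-1}$ and their first derivatives are bounded uniformly in the depth.

Let the diffeomorphism be the time-one map of a smooth tangent field $\mathcal Y_t$, $0\le t\le1$. For a large integer $\nu$ put

$$v=\frac1\nu\sum_{j=0}^{\nu-1}\beta(s-\sigma-j)\big\langle L(s,p),W_{\sigma+j}(p)^{-1}\mathcal Y_{j/\nu}(p)\big\rangle .$$

On the $j$-th unit interval the label moves by $\nu^{-1}\mathcal Y_{j/\nu}(p)+O(\nu^{-2})$. This is Euler's scheme, so the total error is $O(1/\nu)$. We take $\nu$ so large that also $|\gamma v|\le1/2$ and $|w|\le1$.

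*Step 2: holding a cap.* Let $a\ge0$ and $\sigma\ge1$. Take $\delta>0$ with $\delta\|J\|<r$, and a smooth $\alpha\ge0$ supported in $(\sigma,\sigma+\delta)$ with $\int\alpha/\omega\,ds=a$. Let $\chi:S\to[0,1]$ be smooth, equal to $1$ on $\{\psi\ge1-3r\}$ and supported in $\{\psi>1-4r\}$. Put

$$v=\alpha(s)\chi(\xi)/\gamma(\xi).$$

Then $\gamma v\ge0$, and $|w|\le\max_{\operatorname{supp}\chi}1/|\gamma|$ for every $a$ and $\sigma$. By (8), the passage time exceeds the nominal one by $\int\alpha\chi/\omega\,ds\in[0,a]$.

By (5), $d\psi/ds\ge-\|J\|$ on $\{1-3r\le\psi\le1-r\}$. So a trajectory entering with $\psi\ge1-2r$ stays in $\{\chi=1\}$, and its excess time is $a$. A trajectory entering with $\psi\le1-5r$ never meets the support of $\chi$, and its excess time is zero.

*Step 3: assembling.* There are finitely many numbers $a_j\ge0$ and concentric closed caps $D_j\subset\operatorname{int}D_j'$, $D'_j\ne S$, such that both $\sum a_j1_{D_j}$ and $\sum a_j1_{D_j'}$ are uniformly within $\kappa/2$ of $\theta$.

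To see this, split $S$ into cells of diameter less than $\varrho'$, with volumes $m_j$ and marked points $p_j$. Let $\mathrm{vol}(\varrho)$ be the volume of a cap of radius $\varrho$. Put $a_j=\theta(p_j)m_j/\mathrm{vol}(\varrho)$, and take caps of radii $\varrho$ and $\varrho+\varrho'$ about $p_j$. At any point, the cells contributing to either sum have total volume between $\mathrm{vol}(\varrho-\varrho')$ and $\mathrm{vol}(\varrho+2\varrho')$. It suffices to take $\varrho$, and then $\varrho'/\varrho$, small.

Treat the caps in turn. Suppose $v$ is defined up to some depth, and let $g$ map the label at $s_0$ to the label at that depth. The flow makes $g$ isotopic to the identity. A rotation followed by a motion along meridians gives a diffeomorphism $g_j$, isotopic to the identity, with

$$\psi>1-2r\ \text{ on }g_j(D_j),\qquad\psi<1-5r\ \text{ on }g_j(S\setminus\operatorname{int}D_j').$$

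Approximate $g_j\circ g^{-1}$ by Step 1. Continue with $v=0$ to a depth $\sigma$ at which $e^{\sigma J}$ is close to $I$. Such depths are unbounded because $J$ is skew-adjoint. If both approximations are close enough, the two strict inequalities hold for $\xi$ at depth $\sigma$. Now apply Step 2 with $a=a_j$.

After the last cap put $v=0$. The settling time from the label $p$ lies between

$$\sum a_j1_{D_j}(p)\qquad\text{and}\qquad\sum a_j1_{D'_j}(p)+2\int_{s_0}^\infty\frac{ds}\omega .$$

Moreover, $|k-k_0|=e^{-s}\omega|w|=O(e^{-(1-\eta)s_0})$. Both estimates are as required for large $s_0$. ∎

### 5.2 Admissible feedbacks and steering in a box

**Definition 2.** A pair $(k,Z)$ is *admissible* if

- $k$ is continuous, $k=k_0$ outside a compact subset of $\mathbb R^n_{\mathbf 0}$, and $\nabla s\,f_k>0$ on $\mathbb R^n_{\mathbf 0}$;
- $Z\subset\mathbb R^n$ is closed, $\mathbf 0\notin Z$, $k$ is smooth on $\Omega=\mathbb R^n_{\mathbf 0}\setminus Z$, and solutions starting in $\Omega$ stay there until they reach the origin;
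- the settling time $\Theta_k$ on $\Omega$ satisfies $\sup_\Omega\Theta_k<T$.

The pair $(k_0,\emptyset)$ is admissible. For an admissible pair, an *orbit* is a maximal trajectory inside $\Omega$. Each orbit has a constant label near the origin, called its *final label*. The function $\Theta_k$ is smooth. The final label is a smooth submersion $\Omega\to S$ whose fibers are the orbits.

Take an open subset $V$ of $\Omega\cap\{s=s_1\}$ with a chart $y$. Identify $V$ with its image in $\mathbb R^{n-1}$, and extend $y$ as a constant along orbits. The parts of these orbits with $s_1\le s\le s_2$ form a *box*, with coordinates $(s,y)\in[s_1,s_2]\times V$. We call its end of smaller depth the *top*, and the other end the *bottom*.

On a compact part of the box and for small $v$, the control $u=k+v\,\nabla s\,f_k/(1-v\nabla s\,b)$ gives

$$\frac{dy}{ds}=L(s,y)v,\qquad\frac{dt}{ds}=\frac{1-v\nabla s\,b}{\nabla s\,f_k},\qquad L:=\frac{\partial y}{\partial x}b.\tag{9}$$

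The *Gramian* of the box is $W(y)=\int\bar\beta LL^\top ds$, where $\bar\beta(s)=\beta\big(\frac{s-s_1}{s_2-s_1}\big)$. It is positive definite by Lemma 1.

**Lemma 4.** *Let $|W(y)-I|\le\varepsilon_0$ on $V$, where $0<\varepsilon_0\le1/20$, and let $V_0\subset V$ be compact. Let $F:\mathbb R^{n-1}\to\mathbb R^{n-1}$ be smooth, equal to the identity outside $V_0$, and such that*

$$|F(z)-z|\le\delta,\qquad h^\top F'(z)h\ge\tfrac1{18}|F'(z)h|^2\qquad\text{for all }z,h.\tag{10}$$

*Let $\Gamma$ be the set of critical values of $F$. If $\delta$ is small enough, there is a function $v(s,y)=O(\delta)$, supported in a compact subset of the box, such that*

- *$v$, extended by zero, is continuous, and it is smooth outside $\{s_1\}\times\Gamma$;*
- *the solutions of (9) for $s>s_1$ are curves $y(s;z)$, $z\in V$, with $y(s_1;z)=F(z)$ and $|y(s_2;z)-z|\le2\varepsilon_0\delta$.*

*The threshold for $\delta$ and the constant in $O(\delta)$ do not depend on $F$. The same statement holds with the top and the bottom exchanged.*

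**Proof.** Solve the Hamiltonian system with

$$\mathsf H(s,y,\zeta)=\tfrac12\bar\beta(s)\big(\zeta^\top L(s,y)\big)^2,\qquad y(s_1)=F(z),\quad\zeta(s_1)=z-F(z).$$

Its first equation is $dy/ds=L\bar v$ with $\bar v=\bar\beta\,\zeta^\top L$. For $z\notin V_0$ we take the constant solution $(z,\mathbf 0)$. For small $\delta$ we have $y=z+O(\delta)$ and $\zeta=\zeta(s_1)+O(\delta^2)$. Hence

$$y(s_2;z)=F(z)+W(z)(z-F(z))+O(\delta^2),$$

which gives the end-point estimate.

We show that $\partial y(\sigma;z)/\partial z$ is invertible for $s_1<\sigma\le s_2$. The derivative $(\hat y,\hat\zeta)$ of the solution in a direction $h$ satisfies

$$\frac{d\hat y}{ds}=\mathsf H_{\zeta y}\hat y+\bar\beta LL^\top\hat\zeta,\qquad\frac{d\hat\zeta}{ds}=-\mathsf H_{yy}\hat y-\mathsf H_{\zeta y}^\top\hat\zeta,\tag{11}$$

where $\mathsf H_{\zeta y}=\bar v\,\partial_yL+\bar\beta L\zeta^\top\partial_yL=O(\delta)$ and $\mathsf H_{yy}=O(\delta^2)$. Suppose that $\hat y(\sigma)=\mathbf 0$, and put

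$$y_{\max}=\max_{[s_1,\sigma]}|\hat y|,\qquad\mathcal E=\int_{s_1}^\sigma\bar\beta(L^\top\hat\zeta)^2ds.$$

By (10), $\hat y^\top\hat\zeta\ge-\frac{17}{18}y_{\max}^2$ at $s_1$. By (11), the derivative of $\hat y^\top\hat\zeta$ is $\bar\beta(L^\top\hat\zeta)^2-\hat y^\top\mathsf H_{yy}\hat y$. Therefore

$$\mathcal E\le\big(\tfrac{17}{18}+O(\delta^2)\big)y_{\max}^2 .$$

Integrating the first equation of (11) backward from $\sigma$ and using the Cauchy–Schwarz inequality, we also get

$$y_{\max}\le O(\delta)y_{\max}+\sqrt{(1+\varepsilon_0+O(\delta))\,\mathcal E}.$$

Since $\frac{21}{20}\cdot\frac{17}{18}<1$, we conclude that $y_{\max}=\mathcal E=0$ for small $\delta$.

Thus $\hat\zeta(s_1)=h$, and on $(s_1,\sigma)$ we have $L^\top\hat\zeta=0$ and $d\hat\zeta/ds=-\bar v(\partial_yL)^\top\hat\zeta$. The latter is the adjoint equation of $dy/ds=L(s,y)\bar v(s)$, which by (9) describes a smooth closed loop of the plant. So $\hat\zeta^\top=\partial_y\Phi$ along the curve, for a local first integral $\Phi(s,y)$ of that loop. Along the curve, $\partial_s\Phi=-\hat\zeta^\top L\bar v=0$, and hence $\nabla\Phi\,b=\hat\zeta^\top L=0$. Lemma 1 gives $\hat\zeta=\mathbf 0$, so $h=\mathbf 0$.

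For $s>s_1$, the map $z\mapsto y(s;z)$ is therefore a local diffeomorphism of $\mathbb R^{n-1}$ equal to the identity outside $V_0$. It is proper, so it is a covering, and hence a diffeomorphism. Define $v(s,y(s;z))=\bar v(s;z)$. This function is smooth for $s>s_1$. It is continuous at $s=s_1$ because $|v|\le O(\delta)\bar\beta(s)$.

Finally, $F$ is onto, since it moves points a bounded distance. If $y_0\notin\Gamma$, apply the implicit function theorem at a preimage of $y_0$. It gives a smooth local inverse $z(s,y)$ near $(s_1,y_0)$, which coincides with the global inverse for $s>s_1$. So $v$ is smooth there too. Reversing the direction of $s$ proves the last assertion. ∎

### 5.3 Correction of the settling time

Split a box $\mathcal B=[s_1,s_3]\times V$ at its middle depth $s_2$. Let $W_1,W_2$ be the Gramians of the upper and lower halves. Call $\mathcal B$ *narrow* if, in some chart, there are positive diagonal matrices $\Delta_1,\Delta_2$ with

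$$|\Delta_iW_i(y)\Delta_i-I|\le\big(24n|\Delta_i||\Delta_i^{-1}|\big)^{-1},\qquad y\in V,\quad i=1,2.\tag{12}$$

Two positive definite matrices can be diagonalized by one congruence. Hence, for fixed $[s_1,s_3]$, every sufficiently small neighborhood $V$ of a point gives a narrow box.

An *$\varepsilon$-target* of $\mathcal B$ is a compact set $C\subset\Omega\cap\{s>s_3\}$ whose points are reached from the top of $\mathcal B$ in time at most $\varepsilon/2$.

The next lemma is the main step. The order of choices matters: the thin sets $R,R^*$ are fixed before the neighborhood $U$.

**Lemma 5.** *Let $(k,Z)$ be admissible, and let $C$ be an $\varepsilon$-target of a narrow box $\mathcal B$. Let $\delta>0$, $\bar s\in\mathbb R$, and finitely many sets $Q_l$ of codimension at least $e_l$ be given. Then there are a set $R\subset\{s\le s_1\}$, lying on orbits through $\mathcal B$, and a compact set $R^*\subset C$ with the following properties.*

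1. *Each $(R\cup R^*)\cap Q_l$ has codimension at least $e_l+c$.*
2. *For every open $U\supset R^*$ there is an admissible pair $(k',Z\cup R)$ such that $\sup|k'-k|<\delta$, $k'=k$ on $\{s\le\bar s\}\setminus\mathcal B$, and $\Theta_{k'}>T-\varepsilon$ on $C\setminus U$.*

**Proof.** Choose $\kappa>0$ with $\sup\Theta_k\le T-4\kappa$, $8\kappa<\varepsilon$ and $2\kappa<\delta$. Choose a smooth $\chi:\mathbb R^{n-1}\to[0,1]$, compactly supported in $V$ and equal to $1$ near $y(C)$.

*Step 1: two dual skeleta.* Take a mesh $\lambda>0$ and a shift $a\in\mathbb R^{n-1}$. Call a value of the coordinate $y_j$ *even* or *odd* if $(y_j-a_j)/\lambda$ is an even or an odd integer. Put

$$\Sigma=\{\text{at least }c\text{ coordinates are even}\},\qquad\Sigma^*=\{\text{at least }n-c\text{ coordinates are odd}\}.$$

Let $g:\mathbb R\to\mathbb R$ be smooth, with $0\le g'\le4$, $g(z+2)=g(z)+2$, and $g=0$ on $[-2/3,2/3]$. Define

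$$P(z)_j=a_j+\lambda g\big((z_j-a_j)/\lambda\big).$$

Then $|P(z)-z|_\infty\le2\lambda$, and $P$ rounds every coordinate lying within $2\lambda/3$ of an even value to that value. Define $P^*$ in the same way with $a_j+\lambda$ in place of $a_j$. It rounds to odd values.

Let $\rho\ge0$ be a smooth function with zero set $\Sigma$ and $C^2$ norm at most $1$. Let $\rho^*\in(0,1]$ be a constant. Put

$$\mu=1-\chi+\chi\rho,\qquad F(z)=P(z)+\mu(P(z))\,(z-P(z)).$$

Define $\mu^*,F^*$ by the same formulas from $\rho^*,P^*$. For small $\lambda$, both maps equal the identity outside a fixed compact subset of $V$. They move points by at most $2\lambda$ in $|\cdot|_\infty$.

We check the second inequality in (10) for any fixed inner product $(\cdot,\cdot)$ with a diagonal matrix, writing $|\cdot|$ for its norm. The function $\mu$ is non-negative and its Hessian is bounded independently of $\lambda$ and $a$. So $\nabla\mu=O(\sqrt\mu)$ by Taylor's formula. With $\mu$ evaluated at $P(z)$, we have $F'h=Dh+e$, where

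$$D=(1-\mu)P'+\mu I,\qquad e=(z-P(z))\,\nabla\mu\,P'h.$$

The matrices $D,P'$ are diagonal, with $\mu I\preceq D\preceq4I$ and $0\preceq P'\preceq4D$. For $\mathcal Q=(Dh,h)$ this gives

$$|Dh|\le2\sqrt{\mathcal Q},\qquad\sqrt\mu\,|h|\le\sqrt{\mathcal Q},\qquad|e|=O(\lambda)\sqrt{\mu\mathcal Q}.$$

For small $\lambda$ we obtain $(F'h,h)\ge\mathcal Q/2$ and $|F'h|\le3\sqrt{\mathcal Q}$, as required.

Moreover, $F'(z)$ is invertible unless $\mu(P(z))=0$, and in that case $F(z)=P(z)$. So the critical values of $F$ lie in $\Sigma\cap\operatorname{supp}\chi$. The same estimates hold for $F^*$, uniformly in $\rho^*$, and $F^*$ has no critical points.

*Step 2: the feedback in the box.* Apply Lemma 4 to $F$ in the upper half, in the coordinates $\Delta_1y$. Apply its reversed form to $F^*$ in the lower half, in the coordinates $\Delta_2y$. Call the resulting feedback $\tilde k$. By (12), each solution running from the top to the bottom of the box has parameters $z,z^*$ such that

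$$y(s_1)=F(z),\quad y(s_3)=F^*(z^*),\quad|y(s_2)-z|_\infty\le\tfrac\lambda6,\quad|y(s_2)-z^*|_\infty\le\tfrac\lambda6.\tag{13}$$

Put

$$R=\{x\in\Omega:\ s\le s_1,\ y(x)\in\Sigma\cap\operatorname{supp}\chi\},\qquad R^*=\{x\in C:\ y(x)\in\Sigma^*\}.$$

The set $R$ is closed in $\Omega$ and its depth is bounded above, so $Z\cup R$ is closed. The feedback $\tilde k$ is smooth on $\tilde\Omega=\Omega\setminus R$. A solution starting in $\tilde\Omega$ follows an old orbit while $s\le s_1$. If it is in the box, it leaves through the bottom and then follows an old orbit again. So it stays in $\tilde\Omega$ until it reaches the origin.

By (9), the changes of the feedback, of $y$ and of the passage time in the box are $O(\lambda)$, uniformly in $a$ and $\rho^*$. Let $\bar\Theta(y)\le T-4\kappa$ be the value of $\Theta_k$ at the top point $(s_1,y)$. We can now fix $\lambda$, independently of $a$ and $\rho^*$, so that

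- $\sup|\tilde k-k|\le\kappa$ and $\Theta_{\tilde k}\le T-3\kappa$ on $\tilde\Omega$;
- $\Theta_{\tilde k}\le\bar\Theta(y)+\kappa$ on the part $\{s>s_1\}$ of the new orbit through $(s_3,y)$, for every $y\in V$;
- $\chi=1$ within $|\cdot|_\infty$-distance $6\lambda$ of $y(C)$.

In particular, $(\tilde k,Z\cup R)$ is admissible.

*Step 3: the shift.* Since $n-c\ge c$, the set $\Sigma\cup\Sigma^*$ is covered by countably many planes on which some $c$ coordinates satisfy $y_j=a_j+\lambda\nu_j$, $\nu_j\in\mathbb Z$. Restrict these $c$ coordinate functions to one of the countably many submanifolds covering $Q_l$. By Sard's theorem, the values in question are all regular for almost every $a$. Fix an $a$ that works in all these cases. This proves claim 1.

*Step 4: orbits that begin in the box.* Let $U\supset R^*$ be open. The compact set $y(C\setminus U)$ misses $\Sigma^*$. Choose $\rho^*$ so small that it lies in the open set

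$$V'=\{y:\ \operatorname{dist}_\infty(y,y(C))<\lambda,\ \ \operatorname{dist}_\infty(y,\Sigma^*)>2\lambda\rho^*\}.$$

Follow a solution backward from $(s_3,y)$ with $y\in V'$, and use (13). The points $P(z)$ and $P^*(z^*)$ lie in $\{\chi=1\}$. Thus $|y-P^*(z^*)|_\infty\le2\lambda\rho^*$, and $P^*(z^*)\notin\Sigma^*$.

Consequently, at most $n-c-1$ of the $n-1$ coordinates of $z^*$ are within $2\lambda/3$ of an odd value. So at least $c$ of them are within $\lambda/3$ of an even value. The same coordinates of $z$ are within $2\lambda/3$ of an even value. Hence $P(z)\in\Sigma$ and $F(z)=P(z)$, which means that the solution meets the top of the box in $R$. Therefore the whole orbit in $\tilde\Omega$ through $(s_3,y)$ lies in $\{s>s_1\}$.

*Step 5: waiting.* The final label identifies the bottom of the box with an open subset of $S$. Let $\chi_1$ be continuous, with values in $[0,1]$, compactly supported in $V'$ and equal to $1$ on $y(C\setminus U)$. Then

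$$\theta=\chi_1\cdot(T-3\kappa-\bar\Theta),$$

extended by zero, is a continuous non-negative function on $S$. Evaluate it at the final label of $x$ under $\tilde k$. Steps 2 and 4 give $\Theta_{\tilde k}+\theta\le T-2\kappa$ on all of $\tilde\Omega$. On $C\setminus U$ we have $\Theta_{\tilde k}=\Theta_k\ge\bar\Theta-\varepsilon/2$, so $\Theta_{\tilde k}+\theta\ge T-3\kappa-\varepsilon/2$ there.

Take a large $s_0>\bar s$ such that $\{s\ge s_0\}$ misses $Z$, $\mathcal B$, $C$ and $\{\tilde k\ne k_0\}$. Replace $\tilde k$ on $\{s\ge s_0\}$ by the feedback of Lemma 3, and call the result $k'$. On $\tilde\Omega\cap\{s\le s_0\}$, the time $\Theta_{k'}$ is at most $\Theta_{\tilde k}+\theta+\kappa$ and at least $\Theta_{\tilde k}+\theta-\kappa-\int_{s_0}^\infty ds/\omega$. Every deeper point lies on an orbit that crosses $\{s=s_0\}$.

Hence $\Theta_{k'}\le T-\kappa$ on $\tilde\Omega$. Since $8\kappa<\varepsilon$, we also have $\Theta_{k'}>T-\varepsilon$ on $C\setminus U$ for large $s_0$. Finally, $\sup|k'-k|\le2\kappa<\delta$. ∎

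**Lemma 6.** *Let $(k,Z)$ be admissible, $C\subset\Omega$ compact and $\varepsilon>0$. Then $C$ is a finite union of $\varepsilon$-targets $C_j$ of narrow boxes $\mathcal B_j$, to which Lemma 5 can be applied successively with $\bar s>\max_Cs$.*

**Proof.** Choose $h>0$ so that every point of $C$ can be followed backward in $\Omega$ over the depth $2h$ in time at most $\varepsilon/2$. Cut $C$ into the slabs $C\cap\{ih\le s\le(i+1)h\}$. For each non-empty slab choose $n$ disjoint closed intervals in $((i-1)h,ih)$.

The orbits of the slab meet $\{s=(i-1)h\}$ in a compact subset of an $(n-1)$-manifold. Such a set is a union of $n$ finite families, each consisting of pairwise disjoint compact sets of arbitrarily small diameter. Indeed, take a fine triangulation and the closed stars of its barycenters in the second barycentric subdivision, and group them by the dimension of the simplex.

Assign one interval to each family. By the Lebesgue number lemma, small enough members have neighborhoods that give narrow boxes over the assigned interval. Within a family these neighborhoods can be taken disjoint. The target of such a box is the part of the slab lying on the orbits of the corresponding member.

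Order the boxes by increasing depth. For $j<l$, either $\mathcal B_l$ is strictly deeper than $\mathcal B_j$, or the two boxes have the same interval and no common orbit. So neither $\mathcal B_j$ nor its set $R$ meets the orbits of $\mathcal B_l$ between their top points and the depth $\bar s$. Thus the later boxes and targets keep their properties. ∎

### 5.4 Robust stabilization of the delay-free plant

Consider continuous feedbacks with $k(\mathbf 0)=0$ and $\nabla s\,f_k\ge0$. Their solutions are bounded and cannot leave the origin. For $0<\varepsilon<T$, call $x_0$ *$\varepsilon$-good for $k$* if any two solutions $x,\tilde x$ starting at $x_0$ satisfy

$$x(T-\varepsilon)\ne\mathbf 0,\qquad|x(T)|<\varepsilon,\qquad\max_{[0,T]}|x-\tilde x|<\varepsilon .$$

This notion has three properties.

**(G1)** It becomes stronger as $\varepsilon$ decreases. A point that is $\varepsilon$-good for all $\varepsilon$ has a unique solution and lies in $E(k)$.

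**(G2)** It is an open condition on $(x_0,k)$, with the uniform distance between feedbacks. Indeed, by the Arzelà–Ascoli theorem, violating solutions have a violating limit. In particular, a compact set of good points stays good under small changes of $k$.

**(G3)** For an admissible pair, every point of $\Omega$ with $\Theta_k>T-\varepsilon$ is $\varepsilon$-good.

Let $M=3$ if $n\ne3$, and $M=4$ if $n=3$. Then

$$Mc>n.\tag{14}$$

A *configuration* consists of triples $(k_i,Z_i,Y_i)$, $i=1,\dots,M$, such that $(k_i,Z_i)$ is admissible, $Z_i\subset Y_i$, and $\bigcap_{i\in\mathcal I}Y_i$ has codimension at least $c|\mathcal I|$ for every index set $\mathcal I$. The empty intersection is $\mathbb R^n$. For example, $M$ copies of $(k_0,\emptyset,\emptyset)$ form a configuration.

**Lemma 7.** *Let a configuration, a compact set $C\subset\mathbb R^n_{\mathbf 0}$ and $\varepsilon\in(0,T)$ be given. Each of the following can be achieved by a configuration whose feedbacks are arbitrarily close to the given ones.*

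1. *For given $i$ and $\alpha>n-c$, the points of $C$ that are not $\varepsilon$-good for $k_i$ are covered by finitely many open balls whose radii satisfy $\sum r_l^\alpha<\varepsilon$.*
2. *Every point of $C$ is $\varepsilon$-good for some $k_i$.*

**Proof.** Both claims use the following procedure for the $i$-th triple. Put $R_0^*=C\cap Z_i$ and choose an open $U_0\supset R_0^*$. Decompose $C\setminus U_0$ into targets $C_1,\dots,C_\nu$ by Lemma 6. For $j=1,\dots,\nu$ do the following.

- Obtain $R_j,R_j^*$ from Lemma 5, taking for the sets $Q_l$ all current intersections of the sets $Y_{i'}$, $i'\ne i$, including $\mathbb R^n$. Add $R_j\cup R_j^*$ to $Y_i$.
- Choose an open $U_j\supset R_j^*$, and replace $(k_i,Z_i)$ by the pair given by Lemma 5.

We have a configuration after each of these operations. By (G2) and (G3), each change can be made so small that the earlier sets $C_l\setminus U_l$ stay good. The total change can be made arbitrarily small. At the end, all points of $C\setminus\bigcup_jU_j$ are $\varepsilon$-good for $k_i$. Each $R_j^*$ is a compact subset of $C\cap Y_i$, and it is known before $U_j$ has to be chosen.

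1) We have $\mathcal H^\alpha(R_j^*)=0$. Take for $U_j$ a finite union of open balls with $\sum r_l^\alpha<2^{-j-1}\varepsilon$.

2) We prove the following statement by downward induction on $i=M+1,\dots,1$:

*If a compact set $C\subset\mathbb R^n_{\mathbf 0}$ lies in $Y_1\cap\dots\cap Y_{i-1}$, then each of its points can be made $\varepsilon$-good for one of $k_i,\dots,k_M$ by changing only the triples with indices at least $i$, with arbitrarily small changes of the feedbacks.*

For $i=M+1$ the set $C$ is empty by (14). Assume the statement for $i+1$, and run the procedure for the $i$-th triple. Each $R_j^*$ lies in $Y_1\cap\dots\cap Y_i$. As soon as it is known, apply the induction hypothesis to it. This leaves the $i$-th triple unchanged. By (G2), $R_j^*$ then has a bounded open neighborhood $U_j$ whose closure consists of points that are good for one of $k_{i+1},\dots,k_M$. Use this $U_j$, and keep all later changes small enough to preserve this property.

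This proves the statement for $i$. The case $i=1$ is claim 2. ∎

**Theorem 2 (Constant settling time with two bits).** *Let $\{A,B\}$ be controllable, $n\ge2$, $\tau=0$ and $T>0$. Let $M=3$ for $n\ne3$ and $M=4$ for $n=3$. There are continuous static feedbacks $k_1,\dots,k_M$, vanishing at the origin, and $G_\delta$ sets $E_i\subset E(k_i)$ such that*

1. *the solution under $k_i$ from each point of $E_i$ is unique;*
2. *$E_1\cup\dots\cup E_M=\mathbb R^n_{\mathbf 0}$;*
3. *$\dim_H(\mathbb R^n_{\mathbf 0}\setminus E_i)=\dim_HN(k_i)=\lceil n/2\rceil$ for every $i$;*
4. *system (3) with $k=k_i$ is ISS for every $i$.*

*Consequently, the control (2) with $\iota(x_0)=\min\{i:x_0\in E_i\}$ and $\iota(\mathbf 0)=1$ makes the plant fixed-time stable with the constant settling time $T$, and all its solutions are unique.*

**Proof.** Let $\mathcal X$ be the closure, in the uniform distance, of the set of tuples $(k_1,\dots,k_M)$ that occur in configurations. It is a non-empty complete metric space. Its feedbacks are continuous, vanish at the origin, differ from $k_0$ by bounded functions, and satisfy $\nabla s\,f_{k_i}\ge0$.

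For integers $j>1/T$ put $\mathcal A_j=\{|s|\le j\}$, and consider the following conditions.

- (a) $\nabla s\,f_{k_i}>0$ on $\mathcal A_j$ for all $i$.
- (b) Every point of $\mathcal A_j$ is $1/j$-good for some $k_i$.
- (c$_i$) The set $N_{ij}$ of points of $\mathcal A_j$ that are not $1/j$-good for $k_i$ is covered by finitely many open balls with $\sum r_l^{\,n-c+1/j}<1/j$.

Each condition is open in $\mathcal X$, by compactness and (G2). Each is dense, by Definition 2 and Lemma 7. By Baire's theorem, some tuple satisfies all of them.

Let $E_i$ be the set of points that are $1/j$-good for $k_i$ for all $j$. It is a $G_\delta$ set. By (G1), $E_i\subset E(k_i)$ and claim 1 holds.

For $x_0\ne\mathbf 0$, condition (b) gives an index $i$ that works for infinitely many $j$. By (G1) it works for all $j$. This is claim 2.

The sets $N_{ij}$ increase with $j$, and their union is $\mathbb R^n_{\mathbf 0}\setminus E_i$. So conditions (c$_i$) give $\mathcal H^\alpha(N_{ij})=0$ for every $\alpha>n-c=\lceil n/2\rceil$. Together with Theorem 1, this gives claim 3.

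Claim 4 follows from (a) and Lemma 2. The family is finite, so the ISS estimates can be taken common to all $i$. In particular, the closed loop with the control (2) is Lyapunov stable. ∎

**Remark 1.** The selector $\iota$ is a Borel function of the exact initial state, and it equals $1$ almost everywhere. If a noisy measurement produces a wrong index, the exact time may be lost, but the ISS estimate remains valid. For initial states in $N(k_i)$ we claim only asymptotic convergence under $k_i$.

**Remark 2.** Waiting near the origin cannot be avoided when $E(k)$ is dense. Take a solution from $E(k)$ and $0<t<T$. By (S1) and (S2), solutions from points of $E(k)$ near $x(t)$ are arbitrarily close to the origin at time $T-t$, although they arrive only at time $T$.

### 5.5 Predictor-based stabilization of the plant with input delay

Let $\tau>0$, and let $u=\phi\in L^\infty$ on $(-\tau,0)$. As in [15], we use Artstein's predictor [2]

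$$x_{\rm p}(t)=e^{A\tau}x(t)+\int_{-\tau}^0e^{-A\sigma}Bu(t+\sigma)\,d\sigma .$$

**Theorem 3.** *Let $\{A,B\}$ be controllable, $n\ge2$, and let $k_i,\iota$ be as in Theorem 2.*

1. *If $\phi=\mathbf 0$, the control $u(t)=k_{\iota(x_{\rm p}(0))}(x_{\rm p}(t))$ makes (1) fixed-time stable with the constant settling time $T+\tau$.*
2. *For any known $\phi$, the control $u(t)=k_1(x_{\rm p}(t))$ gives $x(t)\ne\mathbf 0$ for $0\le t<T+\tau$ and $x(t)=\mathbf 0$ for $t\ge T+\tau$, for all $x_0$ outside a set of Hausdorff dimension at most $\lceil n/2\rceil$.*

**Proof.** For $t\ge0$ we have $\dot x_{\rm p}(t)=Ax_{\rm p}(t)+Bu(t)$ and $x(t+\tau)=x_{\rm p}(t)$. So Theorem 2 describes $x$ on $[\tau,\infty)$. The map $x_0\mapsto x_{\rm p}(0)$ is an affine bijection, and it preserves Hausdorff dimension. For $t\in[0,\tau]$, we have $x(t)=\mathbf 0$ only if

$$x_0=-\int_0^te^{-A\sigma}B\phi(\sigma-\tau)\,d\sigma .$$

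These states form a Lipschitz curve, which proves claim 2. If $\phi=\mathbf 0$, then $x(t)=e^{At}x_0$ on $[0,\tau]$, which proves claim 1. ∎

## 6 Example

Consider the harmonic oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$ studied in [15]. The substitution $u=x_1+\tilde u$ gives the double integrator. For $\eta=0$, the data of Section 3.2 are

$$X^{-1}=\begin{pmatrix}4&2\\2&2\end{pmatrix},\qquad K=(-2\ \ -2),\qquad\xi_*=(1/2,\ 0)^\top .$$

Here $c=1$, the boxes are strips, and $\Sigma,\Sigma^*$ are two interlaced lattices across a strip. The correction of Lemma 5 sends incoming orbits into narrow channels around the odd points. The gaps between the channels are filled by fans of orbits issuing from the even points. Lemma 3 later holds the orbits of these fans near small rest positions on the $x_1$-axis.

By Theorems 1 and 2, the smallest complete family for this plant has exactly three members. Each of the constructed members alone gives the settling time $T$ outside a set of Hausdorff dimension one, which is the dimension of a single trajectory. We give no simulation, since the feedbacks are limits of corrections on arbitrarily fine scales.

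## 7 Conclusions

For controllable linear plants of order $n\ge2$, a constant settling time by static feedback requires exactly two bits of information about the initial state. Continuous feedbacks attain this bound, with ISS gains independent of the initial state in the delay-free case. Without any such information, the least dimension of the exceptional set is $\lceil n/2\rceil$. An uncountable family, as used in [15], is unavoidable for scalar plants and for feedbacks that are locally Lipschitz away from the origin.

The least size of a complete family is three for $n=2$ and for $n\ge4$. For $n=3$ we have only shown that it is three or four.
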